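# Left and right chain control sets of a linear control system

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chain control sets of a linear control system on a connected Lie group $G$ can be defined with a left-invariant or with a right-invariant metric. We prove that the two definitions agree for all linear control systems on $G$ if and only if $G$ has polynomial volume growth. On an arbitrary connected Lie group, we characterize the drifts for which they always agree. When the central subgroup of the drift is chain transitive, as it is on solvable groups and on matrix groups, the two chain control sets through the identity coincide whenever the right one is compact modulo that subgroup. This compactness holds for small control ranges, and on solvable groups we compute the exact range at which it is lost.

## 1 Introduction

A linear control system on a Lie group combines a drift whose flow consists of automorphisms with right-invariant control fields [2]. Its chain control sets are the maximal regions that become controllable once arbitrarily small jumps are allowed [4]. On Euclidean space, Colonius, Santana and Viscovini [5] showed that there is exactly one and computed it. On a connected Lie group, Da Silva [7] proved that there is exactly one, and that it is compact, when the central subgroup $G^0$ of the drift is compact. Chains of the drift alone were studied by Da Silva and Pariapaza Mamani [8].

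On a noncompact space, chains depend on how the jumps are measured [10], and here there are two natural choices. In a left-invariant metric, the distance between two solutions with the same control is governed by the drift alone. In a right-invariant metric, the control fields have constant length, so a small jump has the effect of a small additional input. The first choice is made in [7], and Remark 2.6 of that paper asserts that the second gives the same sets. We ask when this is true. The two metrics are not uniformly equivalent even on the Heisenberg group, so any agreement has to come from the dynamics.

The assertion turns out to hold for all linear control systems on $G$ precisely when $G$ has polynomial volume growth (Corollary 3.9). For a fixed drift, it holds for all choices of controls precisely when two conditions are met (Theorem 3.8). The first is that the central subalgebra acts on the stable and unstable subalgebras with purely imaginary eigenvalues. The second, called (T), is that $G^0$ is chain transitive for the drift. Both hold when $G^0$ is compact, so the theorem of [7] is valid for either metric. Condition (T) is automatic when the semisimple subgroups of $G^0$ have finite center, but it can fail on the universal cover of $\mathrm{SL}(2,\mathbb R)$.

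Under (T) we also compare, for a single system, the left and right chain control sets $E_\ell$ and $E_r$ that contain the identity. The set $E_r$ is the intersection of the sets $E_\ell$ of slightly larger systems (Theorem 3.2). The main step is a rigidity statement: if $E_r/G^0$ is compact, then the system is forced to contract uniformly, and $E_r=E_\ell$ (Theorem 3.5). Compactness holds exactly for control ranges below a positive, possibly infinite, threshold, which is explicit on solvable groups (Corollary 3.7). None of this requires a rank condition. Beyond the threshold the two sets can differ for all large ranges, even for a locally controllable system.

Several ingredients have precedents. Chain control sets are approximated by enlarged systems or semigroups in [3] and [4, Chapter 4]. Our description of $E_\ell$ extends the Euclidean one of [5], and the trapping argument behind it is close to [8, Proposition 3.6]. Deducing exponential stability from boundedness under small inputs is an idea of Perron [12]. The triangular form in Section 3.3 follows [7, Section 3.2].

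Section 2 introduces the two kinds of chains and condition (T). The five subsections of Section 3 treat, in order, the relation between $E_\ell$ and $E_r$, the rigidity theorem, a spectral test for compactness, the classification, and three examples.

### Notations

Throughout, $G$ is a connected Lie group with identity $e$, Lie algebra $\mathfrak g$ and nilradical $\mathfrak n\subset\mathfrak g$. We write $\operatorname{ad}$ for the derivative of $\operatorname{Ad}$. We fix a norm on $\mathfrak g$, denote by $B_\delta$ its closed ball of radius $\delta$, and put $V_\varepsilon=\exp B_\varepsilon$. Zero counts as a purely imaginary number.

## 2 Preliminaries

### 2.1 The quotients associated with a linear vector field

Let $\mathcal X$ be a linear vector field on $G$. Its flow $\varphi_t$ consists of automorphisms, and $(d\varphi_t)_e=\mathrm e^{t\mathcal D}$ for a derivation $\mathcal D$. Grouping the generalized eigenspaces of $\mathcal D$ by the sign of the real part gives
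$$\mathfrak g=\mathfrak g^+\oplus\mathfrak g^0\oplus\mathfrak g^- .$$
Let $G^\pm$, $G^0$ and $G^{\pm,0}$ be the connected subgroups with Lie algebras $\mathfrak g^\pm$, $\mathfrak g^0$ and $\mathfrak g^\pm\oplus\mathfrak g^0$. By [6, Proposition 2.9] (see also [7, Section 2.1]), they are closed and $\varphi$-invariant, the groups $G^\pm$ are simply connected and nilpotent, and
$$G^{\pm,0}=G^\pm\rtimes G^0,\qquad G^\mp\cap G^{\pm,0}=\{e\},\qquad G^{+,0}\cap G^{-,0}=G^0 .$$
The group is *decomposable* if $G=G^-G^{+,0}=G^+G^{-,0}$. By the same reference, solvable groups are decomposable.

It follows that $G$ is decomposable whenever $\mathfrak g^\pm\subset\mathfrak n$. Indeed, in that case $G=NG^0$, where the connected subgroup $N$ with Lie algebra $\mathfrak n$ is decomposable. Since $\mathcal D\mathfrak g^\pm=\mathfrak g^\pm$ and derivations map the radical into $\mathfrak n$, the inclusion $\mathfrak g^\pm\subset\mathfrak n$ holds as soon as $\mathfrak g^\pm$ lie in the radical.

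Let $\widehat G=G\rtimes\{a_t\}_{t\in\mathbb R}$, where $a_tga_{-t}=\varphi_t(g)$, and write $a_t=\exp t\widehat X$. Put $\widehat G^0=G^0\rtimes\{a_t\}$. The group $\widehat G$ acts on
$$M^+=G/G^{+,0}\qquad\text{and}\qquad M^-=G/G^{-,0},$$
with $a_t$ acting through $\varphi_t$. Denote the base points by $o^\pm$ and set
$$\pi:G\to M^+\times M^-,\qquad \pi(g)=(go^+,go^-).$$

The stabilizer of $(o^+,o^-)$ in $\widehat G$ is $\widehat G^0$. By a dimension count, $\pi$ identifies $G/G^0$ with an open subset $\mathcal O\subset M^+\times M^-$. Likewise, $W\mapsto\exp(W)o^+$ identifies $\mathfrak g^-$ with the open subset $G^-o^+$ of $M^+$, and
$$h\exp(W)o^+=\exp(\operatorname{Ad}(h)W)o^+\qquad\text{for }h\in\widehat G^0,\ W\in\mathfrak g^-. \tag{1}$$
If $G$ is decomposable, then $G^\mp o^\pm=M^\pm$ and $\mathcal O=M^+\times M^-$.

### 2.2 Linear control systems and two kinds of chains

A *linear control system* (LCS) has the form $\dot g=\mathcal X(g)+\sum_j u_jY^j(g)$. The $Y^j\in\mathfrak g$ are viewed as right-invariant fields, and the measurable control takes values in a compact convex neighborhood $\Omega$ of $0\in\mathbb R^m$. Only the *range*
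$$\Delta=\Big\{\sum_j u_jY^j:\ u\in\Omega\Big\}\subset\mathfrak g$$
matters. It can be any compact convex set with $0$ in its relative interior. We denote the system by $\Sigma(\Delta)$ and regard controls as maps $u:\mathbb R\to\Delta$. In the weak\* topology they form a compact metrizable space, on which the solutions $\phi(t,g,u)$ depend continuously [4].

Let $s(t,u)\in\widehat G$ solve the right-invariant equation $\dot s=(\widehat X+u(t))s$ with $s(0)=e$. Then
$$\phi(t,g,u)=s(t,u)\,g\,a_{-t}.$$
For $t\ge0$ let $S_t(\Delta)$ be the compact set of all $s(t,u)$, and let $S(\Delta)=\bigcup_{t\geq 0}S_t(\Delta)$. We have $a_t\in S_t(\Delta)$ and $S_{t+t'}(\Delta)=S_t(\Delta)S_{t'}(\Delta)$.

The *reversed system* has drift $-\mathcal X$ and range $-\Delta$. Passing to it replaces $S_t(\Delta)$ by $S_t(\Delta)^{-1}$ and exchanges the signs $+$ and $-$.

**2.1 Lemma:** *Let $\Delta$ be a range.*

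1. *For every $\delta>0$ there is $\varepsilon>0$ with $V_\varepsilon S_t(\Delta)\subset S_t(\Delta+B_\delta)$ for all $t\ge1$.*
2. *For all $\varepsilon,\tau>0$ there is $\delta>0$ with $S_t(\Delta+B_\delta)\subset V_\varepsilon S_t(\Delta)$ for all $t\in[0,\tau]$.*

**Proof:** For 1, it suffices to take $t=1$. Let $s(t)=s(t,u)$, $Y\in B_\varepsilon$ and $Y'=\operatorname{Ad}(s(1))^{-1}Y$. The curve $s(t)\exp(tY')$ ends at $\exp(Y)s(1)$, and its control is $u(t)+\operatorname{Ad}(s(t))Y'$. On $[0,1]$ the added term has norm at most $C\varepsilon$, with $C$ independent of $u$. Item 2 is continuous dependence on the control over a bounded time interval. $\square$

An $(\varepsilon,\tau)$-chain from $x$ to $y$ consists of points $x=x_0,\dots,x_n=y$ with $n\ge 1$, controls $u_i$ and times $T_i\ge\tau$. It is a *left chain* or a *right chain* if, respectively,
$$x_{i+1}=\phi(T_i,x_i,u_i)\,v_i^{-1}\qquad\text{or}\qquad x_{i+1}=v_i\,\phi(T_i,x_i,u_i),\qquad v_i\in V_\varepsilon .$$
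The jumps of a left chain are small for a left-invariant metric, and those of a right chain are small for a right-invariant one. With $s_i=s(T_i,u_i)$ and $T=\sum T_i$, the endpoints satisfy
$$s_{n-1}\cdots s_0\,x=y\,(v_{n-1}a_{T_{n-1}})\cdots(v_0a_{T_0})\qquad\text{(left chains)}, \tag{2}$$
$$(v_{n-1}s_{n-1})\cdots(v_0s_0)\,x=y\,a_T\qquad\text{(right chains)}. \tag{3}$$
By inserting trivial jumps we can always arrange that $T_i\in[\tau,2\tau]$.

For $*\in\{\ell,r\}$, write $x\to_*y$ if chains of that kind from $x$ to $y$ exist for all $\varepsilon,\tau>0$. This relation is transitive. The set $\{y:x\to_*y\}$ is closed and forward invariant under the system, as one sees by changing the last jump or prolonging the last piece.

**2.2 Definition:** A *left* ($*=\ell$) or *right* ($*=r$) *chain control set* is a maximal nonempty set $E\subset G$ such that $x\to_*y$ for all $x,y\in E$, and every $x\in E$ admits a control $u$ with $\phi(\mathbb R,x,u)\subset E$.

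**2.3 Lemma:** *One has $x\to_*y$ if and only if $y\to_*x$ for the reversed system. The chain control sets of either kind are the nonempty classes $\{y: x\to_*y\to_*x\}$.*

**Proof:** Take a chain with times in $[\tau,2\tau]$ and read it backwards. The result is a chain of the reversed system whose jumps are conjugates of the $v_i^{-1}$ by elements of a compact set depending only on $\tau$. This proves the first claim.

For the second, let $x\to_*x$. Choose $(1/k,k)$-chains from $x$ to $x$. Along a subsequence, their first controls $u_k$ converge to some $u$. Let $y=\phi(t,x,u)$ with $t\geq 0$, so that $x\to_*y$. Given $\varepsilon$ and $\tau$, follow $u$ from $y$ for time $\tau$, jump to $\phi(t+\tau,x,u_k)$, and continue along the $k$-th chain. For large $k$ this is an $(\varepsilon,\tau)$-chain, so $y\to_*x$. Thus a forward trajectory of $x$ stays in its class. The reversed system provides a backward one. $\square$

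We write $E_\ell(\Delta)$ and $E_r(\Delta)$ for the classes of $e$. The following condition involves only the drift:
$$G^0\subset E_\ell(\{0\}). \tag{T}$$
Inversion in $G$ exchanges the left and right chains of $\Sigma(\{0\})$, so (T) is equivalent to $G^0\subset E_r(\{0\})$. It is also unchanged by time reversal.

A connected Lie group has *finite semisimple center* if all its connected semisimple Lie subgroups have finite center. Solvable groups, compact groups and matrix groups have this property.

**2.4 Lemma:** *Let $P\subset G^0$ be a connected $\varphi$-invariant Lie subgroup with finite semisimple center. Then $P\subset E_\ell(\{0\})\cap E_r(\{0\})$. In particular, (T) holds if $G^0$ has finite semisimple center.*

**Proof:** We use [1, Theorem 1.1]: an LCS on a connected group with finite semisimple center is controllable if its derivation has purely imaginary spectrum and $e$ is interior to the set reachable from $e$ in some fixed time. By Lemma 2.1(1), this applies to the system on $P$ with range $B_\delta\cap\operatorname{Lie}(P)$, for any $\delta>0$.

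Hence that system has trajectories from $e$ to any $p\in P$ and from $p$ to $e$. By resting at $e$, we can make their durations positive multiples of $\tau$. For small $\delta$, Lemma 2.1(2) turns them into right $(\varepsilon,\tau)$-chains of $\Sigma(\{0\})$. Inversion gives the left chains. $\square$

## 3 The main results

### 3.1 The right chain control set as a limit of left ones

Define subsets of $M^\pm$ by
$$A^+(\Delta)=\overline{S(\Delta)\,o^+},\qquad A^-(\Delta)=\overline{S(\Delta)^{-1}o^-},\qquad K^\pm(\Delta)=\bigcap_{\delta>0}A^\pm(\Delta+B_\delta).$$
The sets $A^\pm(\Delta)$ are connected, being closures of unions of curves through $o^\pm$. We omit $\Delta$ when it is fixed.

**3.1 Lemma:** *Suppose that $x^{-1}o^+\in G^-o^+$. If $x\to_\ell y$, then $yo^+\in A^+$. If $x\to_r y$, then $yo^+\in K^+$.*

**Proof:** Let $U\subset G^-o^+$ be a compact neighborhood of $o^+$. Choose a smaller neighborhood $U'$ and $\varepsilon>0$ with $V_\varepsilon U'\subset U$. By (1), there is $\tau\geq1$ such that $a_t$ maps $U\cup\{x^{-1}o^+\}$ into $U'$ for all $t\ge\tau$.

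For a left $(\varepsilon,\tau)$-chain from $x$ to $y$, applying both sides of (2) to $x^{-1}o^+$ shows that $S(\Delta)o^+$ meets $yU$. For right chains, fix $\delta>0$ and decrease $\varepsilon$ as in Lemma 2.1(1). Then (3) shows that $S(\Delta+B_\delta)o^+$ meets $yU$. Since $U$ and $\delta$ are arbitrary, both claims follow. $\square$

**3.2 Theorem:** *Assume (T). Then $E_\ell=\pi^{-1}(A^+\times A^-)$ and $E_r=\pi^{-1}(K^+\times K^-)$. In particular, both sets are closed and invariant under right multiplication by $G^0$, and*
$$E_\ell(\Delta)\subset E_r(\Delta)=\bigcap_{\delta>0}E_\ell(\Delta+B_\delta).$$
*If $G$ is decomposable, each of them is the only chain control set of its kind.*

**Proof:** We first show that $e\to_*p$ for every $p\in G^{+,0}$. For left chains write $p=cg$, and for right chains write $p=gc$, with $c\in G^0$ and $g\in G^+$. Choose $t\ge\tau$ with $\varphi_{-t}(g)\in V_\varepsilon$. By (T) there is a chain from $e$ to $\varphi_{-t-\tau}(c)$. From there, follow the drift for time $\tau$, jump to $\varphi_{-t}(p)$, and follow the drift to $p$.

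By forward invariance, $e\to_*spa_{-t}$ for all $s\in S_t(\Delta)$ and $p\in G^{+,0}$. These are exactly the points $y$ with $yo^+\in S(\Delta)o^+$. Since $G\to M^+$ is open, taking closures gives
$$yo^+\in A^+(\Delta)\quad\Longrightarrow\quad e\to_\ell y\ \text{ and }\ e\to_r y .$$

If $yo^+\in K^+(\Delta)$, it follows that $e\to_ry$ for every system $\Sigma(\Delta+B_\delta)$. For small $\delta$, Lemma 2.1(2) converts a right $(\varepsilon,\tau)$-chain of that system, with times in $[\tau,2\tau]$, into a right chain of $\Sigma(\Delta)$ with jumps in $V_\varepsilon^2$. Hence $e\to_ry$ for $\Sigma(\Delta)$.

Together with Lemma 3.1 for $x=e$, this gives
$$e\to_\ell y\iff yo^+\in A^+,\qquad\qquad e\to_r y\iff yo^+\in K^+ .$$
The same equivalences for the reversed system yield the formulas for $E_\ell$ and $E_r$.

If $G$ is decomposable, Lemma 3.1 applies to every $x$, in both time directions. Thus $x\to_*x$ implies $x\in E_*$. $\square$

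**3.3 Corollary:** *Assume (T) and that the control fields span $\mathfrak g$. Then $E_\ell(\rho\Delta)=E_r(\rho\Delta)$ for all but countably many $\rho>0$.*

**Proof:** If $\rho'>\rho$, then $\rho\Delta+B_\delta\subset\rho'\Delta$ for small $\delta$, so $E_r(\rho\Delta)\subset E_\ell(\rho'\Delta)$. If the two sets differ at $\rho$, some member $U$ of a fixed countable base of $G$ meets $E_r(\rho\Delta)$ and misses $E_\ell(\rho\Delta)$. Then $\rho=\inf\{\rho':U\cap E_\ell(\rho'\Delta)\ne\emptyset\}$, so $U$ determines $\rho$. $\square$

### 3.2 Compactness modulo the central subgroup

We now show that compactness of $E_r/G^0$ forces uniform contraction. The reason is that the system maps a compact part of $M^+$ into itself with room to spare, and in suitable moving charts it does so linearly.

**3.4 Proposition:** *Assume (T) and that $E_r(\Delta)/G^0$ is compact.*

1. *There is $\delta>0$ such that the sets $Z^\pm=A^\pm(\Delta+B_\delta)$ are compact and $Z^+\times Z^-\subset\mathcal O$.*
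2. *There are a compact set $L\subset G$ and constants $C>0$, $\lambda>1$ such that every $s\in S_n(\Delta)$, $n\in\mathbb N$, can be written as $s=x'hx^{-1}$ with $x,x'\in L$ and $h\in\widehat G^0$, where $xo^+=o^+$, $x'o^-=o^-$, and*
$$\big\|\operatorname{Ad}(h)|_{\mathfrak g^-}\big\|\le C\lambda^{-n},\qquad sZ^+\subset x'\exp\big(B_{C\lambda^{-n}}\cap\mathfrak g^-\big)o^+ .$$

**Proof:** 1. By Theorem 3.2, the set $(K^+\times K^-)\cap\mathcal O$ is compact. Let $\mathcal N$ be an open neighborhood of it whose closure is compact and contained in $\mathcal O$. As $\delta\to0$, the closed sets $A^+(\Delta+B_\delta)\times A^-(\Delta+B_\delta)$ decrease to $K^+\times K^-$, which misses the compact set $\partial\mathcal N$. So one of them misses $\partial\mathcal N$. It is connected and contains $(o^+,o^-)$, hence it lies in $\mathcal N$.

2. Choose a compact set $L\subset G$ with $\pi(L)=Z^+\times Z^-$. For $x\in L$ put
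$$Z_x=\{W\in\mathfrak g^-:\ x\exp(W)o^+\in Z^+\}.$$
Given $\zeta\in Z^+$, there is $y\in L$ with $\pi(y)=(\zeta,xo^-)$. Then $x^{-1}y$ lies in the compact subset $L^{-1}L\cap G^{-,0}$ of $G^-\rtimes G^0$. Writing $x^{-1}y=\exp(W)c$ with $W\in\mathfrak g^-$ and $c\in G^0$, we get $\zeta=x\exp(W)o^+$, and this equation determines $W$. Hence there is $R>0$ such that
$$Z^+=x\exp(Z_x)o^+\quad\text{and}\quad Z_x\subset B_R\qquad\text{for all }x\in L. \tag{4}$$

By Lemma 2.1(1), there is $\varepsilon>0$ with
$$V_\varepsilon\,S_1(\Delta)\,Z^+\subset Z^+. \tag{5}$$
By compactness, there is $\eta>0$ such that
$$x\exp(W+W')\in V_\varepsilon\,x\exp(W)\qquad\text{for }x\in L,\ W\in B_R,\ W'\in B_\eta. \tag{6}$$
Set $\lambda=1+\eta/R$.

**Claim:** *Let $b\in S_1(\Delta)$ and $x,x'\in L$ satisfy $b\,\pi(x)=\pi(x')$. Then $h=x'^{-1}bx$ lies in $\widehat G^0$, and $\lambda\operatorname{Ad}(h)Z_x\subset Z_{x'}$.*

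The element $h$ fixes $(o^+,o^-)$, so it lies in $\widehat G^0$. Let $W\in Z_x$ and $W_1=\operatorname{Ad}(h)W$. By (1),
$$x'\exp(W_1)o^+=b\,x\exp(W)o^+\in bZ^+\subset Z^+ .$$
Thus $|W_1|\le R$ by (4), and so $|(\lambda-1)W_1|\le\eta$. Now (6) and (5) give $x'\exp(\lambda W_1)o^+\in V_\varepsilon bZ^+\subset Z^+$, which proves the claim.

Write $s=b_n\cdots b_1$ with $b_i\in S_1(\Delta)$. For $0\le i\le n$, choose $x_i\in L$ with
$$\pi(x_i)=\big(b_i\cdots b_1o^+,\ (b_n\cdots b_{i+1})^{-1}o^-\big)\in Z^+\times Z^- .$$
Then $b_i\pi(x_{i-1})=\pi(x_i)$. Put $x=x_0$, $x'=x_n$ and $h=x'^{-1}sx$, so that $xo^+=o^+$ and $x'o^-=o^-$. Applying the claim $n$ times gives $h\in\widehat G^0$ and
$$\lambda^n\operatorname{Ad}(h)Z_x\subset Z_{x'}\subset B_R .$$
By (1) and (4), this yields the inclusion for $sZ^+$.

Finally, (6) with $W=0$ gives $x\exp(B_\eta)o^+\subset V_\varepsilon o^+=V_\varepsilon a_1o^+\subset Z^+$. So $Z_x$ contains $B_\eta\cap\mathfrak g^-$, and the norm estimate follows with $C=\max\{R,R/\eta\}$. $\square$

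**3.5 Theorem:** *Assume (T) and that $E_r(\Delta)/G^0$ is compact. Then $E_\ell(\Delta)=E_r(\Delta)$. Moreover, $E_r(\Delta+B_{\delta'})/G^0$ is compact for all small $\delta'>0$.*

**Proof:** Take $\delta$ and $Z^\pm$ from Proposition 3.4. For $\delta'<\delta$ we have $K^\pm(\Delta+B_{\delta'})\subset Z^\pm$, which proves the second statement.

Let $\xi\in K^+(\Delta)$ and $n\in\mathbb N$. A trajectory from $o^+$ may first rest at $o^+$ for time $n$. Hence, for $\delta'<\delta$, the compact set $S_n(\Delta+B_{\delta'})Z^+$ contains $S(\Delta+B_{\delta'})o^+$, and so it contains $\xi$. Letting $\delta'\to0$ and using Lemma 2.1(2), we find $s\in S_n(\Delta)$ with $\xi\in sZ^+$.

By Proposition 3.4, $\xi=x'\exp(W)o^+$ with $x'\in L$ and $|W|\le C\lambda^{-n}$, while $x'o^+=so^+\in A^+$. Since $L$ is compact and $n$ is arbitrary, $\xi\in A^+$. Thus $K^+=A^+$. Time reversal gives $K^-=A^-$, and Theorem 3.2 concludes the proof. $\square$

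### 3.3 A spectral test for compactness

For $Y\in\mathfrak g$, let $Y^0$ be its component in $\mathfrak g^0$. The bilinear equation
$$\dot W=\big(\mathcal D+\operatorname{ad}u(t)^0\big)W,\qquad u(t)\in\Delta, \tag{7}$$
preserves $\mathfrak g^+$ and $\mathfrak g^-$. We call $\Delta$ *hyperbolic* if (7) is exponentially stable on $\mathfrak g^-$ in forward time and on $\mathfrak g^+$ in backward time, with constants independent of $u$.

We use two standard facts about linear equations with uniformly bounded coefficients. Uniform exponential stability survives uniformly small perturbations of the coefficients. A block triangular equation has this property if and only if its diagonal blocks do.

**3.6 Theorem:** *Assume (T).*

1. *If $\Delta\subset\mathfrak g^0$, then $E_\ell=G^0$, and $E_r=G^0$ if and only if $\Delta$ is hyperbolic.*
2. *If $\mathfrak g^\pm\subset\mathfrak n$, then $E_r/G^0$ is compact if and only if $\Delta$ is hyperbolic.*

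**Proof:** We argue on $M^+$ and $\mathfrak g^-$; time reversal handles $M^-$ and $\mathfrak g^+$. Let $\operatorname{pr}$ be the projection onto $\mathfrak g^-$ along $\mathfrak g^+\oplus\mathfrak g^0$. By (1) and the formula for the differential of $\exp$, the system reads in the chart $W\mapsto\exp(W)o^+$ as
$$\dot W=(\mathcal D+\operatorname{ad}u^0)W+F(W,u-u^0),\qquad F(W,Y)=\frac{\operatorname{ad}W}{1-\mathrm e^{-\operatorname{ad}W}}\,\operatorname{pr}\big(\mathrm e^{-\operatorname{ad}W}Y\big). \tag{8}$$
Since $\operatorname{ad}W$ is nilpotent, $F$ is polynomial in $W$. It is linear in $Y$.

1. Here $S(\Delta)\subset\widehat G^0$, so $A^\pm=\{o^\pm\}$ and $E_\ell=G^0$.

Suppose that $E_r=G^0$, and write $s\in S_n(\Delta)$ as in Proposition 3.4. Since $s$ fixes $o^+$ and $o^-$, so do $x$ and $x'$. They therefore lie in $L\cap G^0$, and $\|\operatorname{Ad}(s)|_{\mathfrak g^-}\|\le C'\lambda^{-n}$. As $\operatorname{Ad}(s(t,u))$ is the fundamental solution of (7), this is the required stability.

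Conversely, let $\Delta$ be hyperbolic. Then so is $\Delta+B_\delta$, with constants uniform for small $\delta$. For controls in that range, the term $F$ in (8) is $O(\delta)$ while $|W|\le1$. By variation of constants, solutions starting at $0$ remain $O(\delta)$ for all positive times. Hence $K^+=\{o^+\}$.

2. Let $\mathfrak n_1=\mathfrak n$ and $\mathfrak n_{i+1}=[\mathfrak n,\mathfrak n_i]$. These ideals are invariant under $\mathcal D$, and so under $\operatorname{pr}$. The group $\widehat G=N\widehat G^0$ acts on $\mathfrak n_i/\mathfrak n_{i+1}$, with $N$ acting trivially. It therefore preserves the subspace
$$Q_i=(\mathfrak g^-\cap\mathfrak n_i)/(\mathfrak g^-\cap\mathfrak n_{i+1}).$$
Call this representation on $Q_i$ by the name $\alpha_i$. Equation (7) on $\mathfrak g^-$ is block triangular. Since $u-u^0\in\mathfrak n$, its diagonal blocks have fundamental solutions $\alpha_i(s(t,u))$.

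If $E_r/G^0$ is compact, Proposition 3.4 gives
$$\|\alpha_i(s)\|=\|\alpha_i(x')\alpha_i(h)\alpha_i(x)^{-1}\|\le C'\lambda^{-n}\qquad\text{for } s\in S_n(\Delta).$$
So $\Delta$ is hyperbolic.

Conversely, let $\Delta$ be hyperbolic, and choose $\delta>0$ with $\Delta+B_\delta$ hyperbolic. For $Y\in\mathfrak n$, the class of $F(W,Y)$ modulo $\mathfrak n_{i+1}$ depends only on $Y$ and on $W$ modulo $\mathfrak n_i$. After choosing complements to identify $\mathfrak g^-$ with $\bigoplus_iQ_i$, equation (8) becomes
$$\dot W^i=\Lambda_i(u)W^i+f_i(W^1,\dots,W^{i-1},u),$$
where the $\Lambda_i$ are the diagonal blocks of (7) and the $f_i$ are polynomials. By induction on $i$, the solutions starting at $0$ are bounded, uniformly over $t\geq0$ and over controls in $\Delta+B_\delta$. Thus $K^+$ is compact, and so is $K^-$. Since $G$ is decomposable, $E_r/G^0\cong K^+\times K^-$ is compact. $\square$

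**3.7 Corollary:** *Assume (T). For every range $\Delta$ there is $\rho^*\in(0,\infty]$ such that, for $\rho\geq 0$, the set $E_r(\rho\Delta)/G^0$ is compact exactly when $\rho<\rho^*$. For these $\rho$ we have $E_\ell(\rho\Delta)=E_r(\rho\Delta)$. If $G$ is solvable, then*
$$\rho^*=\inf\big\{\rho>0:\ \mathcal D+\operatorname{ad}Y^0\text{ has a purely imaginary eigenvalue on }\mathfrak g^+\oplus\mathfrak g^-\text{ for some }Y\in\rho\Delta\big\}.$$

**Proof:** By Theorem 3.6(1), $E_r(\{0\})=G^0$. The closed sets $E_r(\rho\Delta)$ increase with $\rho$, so the first two statements follow from Theorem 3.5.

Let $G$ be solvable. Then Theorem 3.6(2) applies. By Lie's theorem, the solvable algebra $\mathbb R\mathcal D+\operatorname{ad}\mathfrak g^0$ is triangular on the complexifications of $\mathfrak g^\pm$. The diagonal entries of $\mathcal D+\operatorname{ad}Y^0$ are affine functions of $Y$. Hence a range is hyperbolic if and only if the real part of each entry has, on the whole range, the same strict sign as at $Y=0$. By convexity, this means that none of these real parts vanishes. $\square$

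### 3.4 Independence of the metric

In this subsection (T) is no longer assumed.

**3.8 Theorem:** *For a linear vector field $\mathcal X$ on a connected Lie group $G$, the following are equivalent.*

- *(a) Every LCS with drift $\mathcal X$ has the same left and right chain control sets.*
- *(b) $E_\ell=E_r$ for every one-input LCS with drift $\mathcal X$.*
- *(c) Condition (T) holds, and for every $Y\in\mathfrak g^0$ all eigenvalues of $\operatorname{ad}Y$ on $\mathfrak g^+\oplus\mathfrak g^-$ are purely imaginary.*

*If they hold, every LCS with drift $\mathcal X$ has a unique chain control set, and this set is compact modulo $G^0$.*

**Proof:** Clearly (a) implies (b).

*(b) implies (T).* Let $\mathfrak r^0$ and $R^0$ be the radicals of $\mathfrak g^0$ and $G^0$. Derivations of $\mathfrak g^0/\mathfrak r^0$ are inner, so there is $Y\in\mathfrak g^0$ with $(\mathcal D-\operatorname{ad}Y)\mathfrak g^0\subset\mathfrak r^0$. The algebra $\mathfrak r^0+\mathbb RY$ is solvable and $\mathcal D$-invariant. By Lemma 2.4, its connected subgroup $P$ lies in $E_\ell(\{0\})\cap E_r(\{0\})$. Let $\Delta=[-1,1]Y$. It suffices to prove
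$$E_\ell(\Delta)=E_\ell(\{0\})\qquad\text{and}\qquad G^0\subset E_r(\Delta). \tag{9}$$

Consider a left chain of $\Sigma(\Delta)$ from $e$ to $y$. The product $s_{n-1}\cdots s_0$ in (2) equals $a_Tp$ for some $p\in P$. So, by (2), the same times and jumps define a left chain of $\Sigma(\{0\})$ from $p$ to $y$. We may precede it by a chain from $e$ to $p$. Together with time reversal, this proves the first part of (9).

Now let $y\in G^0$ and $\varepsilon,\tau>0$. Write $y=v_n\cdots v_1$ with $v_i\in V_\varepsilon\cap G^0$. Form the right chain that first uses the control $Y$ for time $n\tau$, with no jump, and then has $n$ pieces of length $\tau$ with control $-Y$, followed by the jumps $v_1,\dots,v_n$. Its total time is $T=2n\tau$, and the product in (3) is
$$\sigma=v_n\exp\big(\tau(\widehat X-Y)\big)\cdots v_1\exp\big(\tau(\widehat X-Y)\big)\,\exp\big(n\tau(\widehat X+Y)\big).$$
The element $\widehat X-Y$ is central in the Lie algebra of $\widehat G^0/R^0$. Hence $\sigma p=ya_T$ for some $p\in R^0$. Started at $p\in P$, the chain therefore ends at $y$, which shows that $e\to_ry$. The reversed system gives $y\to_re$, and (9) is proved.

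*(b) implies the eigenvalue condition.* Let $Y\in\mathfrak g^0$. Since (T) holds, Theorem 3.6(1) shows that $[-\rho,\rho]Y$ is hyperbolic for every $\rho$. So $\mathcal D+t\operatorname{ad}Y$ has spectrum in the open left half-plane on $\mathfrak g^-$, for all $t\in\mathbb R$. Divide by $|t|$ and let $t\to\pm\infty$. Then both $\operatorname{ad}Y$ and $-\operatorname{ad}Y$ have spectrum in the closed left half-plane on $\mathfrak g^-$. The argument on $\mathfrak g^+$ is the same.

*(c) implies (a).* We first check that $\mathfrak g^\pm\subset\mathfrak n$. Let $\mathfrak r$ be the radical of $\mathfrak g$. On $\mathfrak g/\mathfrak r$, the hyperbolic Jordan component of the derivation induced by $\mathcal D$ is inner, say $\operatorname{ad}H$. The element $H$ lies in $\ker\operatorname{ad}H$, which is the image of $\mathfrak g^0$, so it lifts to some $Y\in\mathfrak g^0$. If $\mathfrak g^+\oplus\mathfrak g^-$ had nonzero image in $\mathfrak g/\mathfrak r$, then $\operatorname{ad}Y$ would have a nonzero real eigenvalue on it, contradicting (c). So $\mathfrak g^\pm\subset\mathfrak r$, and hence $\mathfrak g^\pm\subset\mathfrak n$.

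Next we show that every range is hyperbolic. Let $\mathfrak h=\mathbb R\mathcal D+\operatorname{ad}\mathfrak g^0$ act on the complexification of $\mathfrak g^-$, and let $Q$ be a composition factor. Since $Q$ is irreducible, the image of $\mathfrak h$ in $\mathfrak{gl}(Q)$ is the sum of an algebra of complex scalars and a real semisimple algebra $\mathfrak s$. The algebra $\mathfrak s=[\mathfrak s,\mathfrak s]$ lies in the image of $\mathfrak g^0$, so its elements have purely imaginary spectrum. It is therefore compact, and it acts by skew-Hermitian maps for some inner product on $Q$.

Consequently, each element of $\mathfrak h$ acts on $Q$ as a real scalar plus a skew-Hermitian map. The scalar is the common real part of its eigenvalues. It is zero for $\operatorname{ad}Y$ with $Y\in\mathfrak g^0$, and it is some $-\mu<0$ for $\mathcal D$. The equation induced by (7) on $Q$ thus satisfies
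$$|W(t)|=\mathrm e^{-\mu t}|W(0)|$$
for every control. These equations are the diagonal blocks of (7) on $\mathfrak g^-$. The same reasoning applies on $\mathfrak g^+$, so every range is hyperbolic.

Now Theorem 3.6(2) shows that $E_r/G^0$ is compact, and Theorem 3.5 gives $E_\ell=E_r$. Since $G$ is decomposable, Theorem 3.2 shows that there are no other chain control sets of either kind. $\square$

If $G^0$ is compact, then (c) holds. This recovers the uniqueness and compactness theorem of [7] and proves it for right-invariant metrics as well.

**3.9 Corollary:** *The left and right chain control sets coincide for every LCS on a connected Lie group $G$ if and only if $G$ has polynomial volume growth.*

**Proof:** By the theorem of Guivarc'h [9] and Jenkins [11], $G$ has polynomial growth if and only if $\operatorname{ad}Y$ has purely imaginary spectrum for every $Y\in\mathfrak g$.

Suppose that this holds. Then all connected semisimple subgroups of $G$ are compact, so (T) holds for every drift by Lemma 2.4. Thus every drift satisfies (c).

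Otherwise, choose $Y$ such that $\operatorname{ad}Y$ has an eigenvalue off the imaginary axis, and let $\varphi_t$ be conjugation by $\exp tY$. Then $\mathcal D=\operatorname{ad}Y$ and $Y\in\mathfrak g^0$, so (c) fails. $\square$

### 3.5 Examples

The first example shows that $E_r$ cannot be replaced by $E_\ell$ in the hypothesis of Theorem 3.5. It also shows that exceptional values do occur in Corollary 3.3.

**3.10 Example:** Let $G$ be the group of maps $z\mapsto\mathrm e^cz+b$ of $\mathbb R$, with $\varphi_t(c,b)=(c,\mathrm e^{-t}b)$. Then $G^0=\{b=0\}$, $M^+=\mathbb R$, and $M^-$ is a point. With the generators of dilations and translations as control fields, the system on $M^+$ is
$$\dot b=(u_1-1)b+u_2 .$$

Take $|u_1|+|u_2|\le\rho$, for which $\rho^*=1$. At $\rho=1$ the interval $[-1,1]$ is forward invariant, and the controls $(0,\pm1)$ show that $A^+=[-1,1]$. Every enlarged range contains $(1,\pm\delta)$ for some $\delta>0$, so $K^+=\mathbb R$. Hence
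$$E_\ell=\{|b|\le1\}\qquad\text{and}\qquad E_r=G .$$

The second example shows that the spanning hypothesis of Corollary 3.3 cannot be weakened to local controllability.

**3.11 Example:** Let $G$ be the five-dimensional solvable group of maps
$$(z,y)\mapsto\big(z+b,\ \mathrm e^cy+q(z)\big)$$
of $\mathbb R^2$, where $q$ is a polynomial of degree at most two. Let $\varphi_t$ be conjugation by $(z,y)\mapsto(\mathrm e^{-t}z,\mathrm e^{-t/2}y)$. The generators $\partial_z,\ \partial_y,\ y\partial_y,\ z\partial_y,\ z^2\partial_y$ are eigenvectors of $\mathcal D$ with eigenvalues $-1,-\frac12,0,\frac12,\frac32$. So $G^{+,0}$ is the stabilizer of the origin, and $M^+=\mathbb R^2$.

Put $\beta(z)=2z^2-12z-6$ and take
$$Y^1=(y-\beta(z))\,\partial_y,\qquad Y^2=\partial_z+\beta'(z)\,\partial_y,\qquad \Omega=[-\rho,\rho]^2 .$$
The eigenvalues of $\mathcal D$ are distinct, and each eigenvector occurs in $Y^1$ or $Y^2$. Thus the vectors $\mathcal D^kY^j$ span $\mathfrak g$, and the system is locally controllable at $e$ by [2].

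In the coordinates $z$ and $w=y-\beta(z)$, we have $o^+=(0,6)$ and
$$\dot z=-z+u_2,\qquad \dot w=\big(u_1-\tfrac12\big)w+3(z-1)^2 .$$
Hence $A^+\subset\{w\ge0\}$ for every $\rho$.

Let $\rho\ge1$. The control $(0,1)$, together with a small additional input $-\delta\partial_y$, steers $o^+$ asymptotically to $(1,-2\delta)$. From that point the control $(1,1)$ leads to $(1,-1)$. Therefore $(1,-1)\in K^+\setminus A^+$. Since $\pi$ is onto, $E_\ell\ne E_r$ for every $\rho\ge1$.

The last example shows that (T) can fail, and that Theorem 3.5 and Corollary 3.7 are false without it.

**3.12 Example:** Let $G$ be the universal cover of $\mathrm{SL}(2,\mathbb R)$. It acts on the universal cover $\mathbb R$ of the projective line through $\pi$-periodic vector fields. In particular, elements close to $e$ move all points of $\mathbb R$ by a uniformly small amount. Put
$$X=\sin^2\theta\,\partial_\theta,\qquad Y=\sin\theta\cos\theta\,\partial_\theta,\qquad \Delta=[-\rho,\rho]Y,$$
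and let $\varphi_t$ be conjugation by $\exp tX$. Since $\operatorname{ad}X$ is nilpotent, $G^0=G$. The stabilizer $P$ of $0$ is connected, solvable and $\varphi$-invariant, with Lie algebra spanned by $X$ and $Y$. By Lemma 2.4, $P\subset E_\ell\cap E_r$.

Since $\phi(t,e,u)\in P$, along any left chain the numbers $\theta_i=x_i^{-1}(0)$ satisfy
$$\theta_{i+1}=v_i\exp(T_iX)(\theta_i).$$
They form a chain for $\dot\theta=\sin^2\theta$ on $\mathbb R$, and the chain class of $0$ for this flow is $\{0\}$. Hence $E_\ell=P$ for all $\rho\ge0$. In particular, (T) fails. So the statement in [8] that every flow of automorphisms is chain transitive on the identity component of its central subgroup needs an extra hypothesis, such as the one in Lemma 2.4.

Now let $\rho>0$, and let $g\in G$ satisfy $0<g(0)<\arctan\rho$. Along a solution $x(t)$, the number $\theta=x(t)(0)$ obeys
$$\dot\theta=\sin\theta\,(\sin\theta+u\cos\theta).$$
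Starting from $g$ with $u=-\rho$, we have $\theta\to0$, so a small right jump eventually lands in $P$. Thus $g\to_re$.

In the other direction, rest at $e$ and make a tiny right jump to $\theta>0$. The drift then carries $\theta$ to $g(0)$ in a long time. This chain ends at $gp$ for some $p\in P$. By (3), the same chain started at $\varphi_{-T}(p^{-1})\in P$ ends at $g$. Thus $e\to_rg$.

It follows that $E_\ell\ne E_r$ for every $\rho>0$, although $G/G^0$ is a single point.
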